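\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\app}[1]{\refstepcounter{section}\setcounter{equation}{0}%
\section*{Appendix \thesection: #1}}

\title{A one-or-infinity law for attenuation\\ in circular regression with error-in-covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ignoring measurement error is widely expected to flatten a regression function. This study determines when that is true for a circular response and one linear covariate observed with independent additive error. For every error distribution, the worst-case ratio of the total variation of the naive regression function to that of the true one is either one or infinity. It is one exactly when the error is a constant or has a P\'olya frequency density, as normal and Laplace errors do. It is infinite for uniform errors, Student errors and all other errors outside this class. The same dichotomy holds for quantile regression of a linear response. The proof rests on a strengthening of Schoenberg's theorem on variation diminishing convolutions: a probability distribution that increases the number of sign changes by at most a constant factor never increases it. For P\'olya frequency errors we also obtain a finite-sample lower confidence bound for the true total variation that does not require knowing the error distribution.
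\end{abstract}

\noindent\textbf{MSC:} Primary 62G08; secondary 62H11, 44A35, 30D15.\\
\textbf{Keywords:} Attenuation, circular data, measurement error, P\'olya frequency function, total positivity.

\section{Introduction}

Wind directions, animal headings and clock times are responses that take values on a circle, and the covariates used to explain them are often measured imprecisely. Di Marzio et al.\ \cite{DPT} developed local polynomial regression for such responses. Versions that correct for covariate measurement error were given by Di Marzio et al.\ \cite{DFT} and by Woolsey and Huang \cite{WH}. These corrections need the error distribution. Even when it is known, nonparametric regression with normal measurement error converges only logarithmically over the usual smoothness classes \cite{FT}. It is therefore important to know what can be learned from the naive regression, which ignores the error.

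The traditional answer, going back to Spearman \cite{Sp}, is attenuation: measurement error hides features of a regression function, so that the naive analysis is conservative \cite{CRSC}. Woolsey and Huang \cite{WH} report such flattening for wind directions, and their experiments use normal and Laplace errors, the customary representatives of super smooth and ordinary smooth distributions. For the mean of a linear response, log-concave errors preserve monotonicity of the regression function while general errors need not; see Hwang and Stefanski \cite{HS}. It follows that log-concave errors cannot increase its total variation. That argument is linear in the regression function and does not apply to a circular mean.

We settle the question for circular responses, with no regularity or moment assumption on the measurement error. If the error is a sum of independent normal and exponential components, then the naive regression function never has more total variation than the true one, whatever the covariate distribution. For every other error distribution, the naive function can exceed the true one in total variation by an arbitrarily large factor. Thus normal and Laplace errors are exceptional, and no distribution attenuates only approximately. For example, a normal distribution truncated at any finite point has an infinite worst-case factor.

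The closest earlier work is Schoenberg's \cite{S50,S51}. He proved that convolution with a distribution never increases the number of sign changes of a function if and only if the distribution is a point mass or has a P\'olya frequency density. Combined with Crofton's formula, his theorem gives the positive half of our result, in a way familiar from the study of curves \cite{Mi,Go}. It also shows that the factor exceeds one for all other distributions. Related uses of sign changes in smoothing appear in \cite{Si,CM}. Our contribution is that the factor is then infinite. Schoenberg's proof needs the constant to be exactly one, since it proceeds by showing that certain polynomials of degree $N$ have $N$ real zeros. We reach his conclusion from an arbitrary constant, which to our knowledge is new.

Section~\ref{sec:naive} defines the naive regression function and its inflation factor. Section~\ref{sec:main} states the results on attenuation. Section~\ref{sec:sign} presents the theorem on sign changes behind them, and Section~\ref{sec:inf} applies them to inference. Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

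\section{Naive circular-linear regression}\label{sec:naive}

\subsection{The true and the naive circular mean functions}

Let $\Theta$ be a circular response and $X$ a real covariate. Fix a version $\gamma(x)=\IE(e^{i\Theta}|X=x)$ with $|\gamma|\le1$. The circular regression function is $m(x)=\arg\gamma(x)$, defined where $\gamma(x)\ne0$. Instead of $X$ one observes
\[
W=X+U,
\]
where $U$ has distribution $\mu$ and is independent of $(X,\Theta)$. We write $(h*\mu)(w)=\IE h(w-U)$.

The naive regression function is the circular mean of $\Theta$ given $W=w$. It equals $m^*(w)=\arg g^*(w)$, defined where $g^*(w)\neq0$, with $g^*(w)=f_W(w)\IE(e^{i\Theta}|W=w)$. We use the pointwise versions
\begin{equation}\label{eq:gstar}
g^*(w)=\IE\{\gamma(X)f_U(w-X)\}\qquad\text{or}\qquad g^*=(\gamma f_X)*\mu .
\end{equation}
The first applies when $U$ has a bounded density $f_U$. The second applies when $X$ has a density and $\gamma f_X$ is bounded and continuous. They agree when both apply. If $U$ is constant, $m^*$ is a translate of $m$.

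All our circular counterexamples lie in the model considered in \cite{WH},
\begin{equation}\label{eq:model}
\Theta=\{m(X)+\epsilon\}\ (\mathrm{mod}\ 2\pi),
\end{equation}
where $\epsilon$ is independent of $X$. The distribution of $\epsilon$ is fixed throughout and is arbitrary subject to $\IE e^{i\epsilon}>0$; a von Mises distribution centered at zero is an example. We call \eqref{eq:model} a \emph{smooth model} if $f_X$ is positive and $C^\infty$ with bounded derivatives, and $m$ is $C^\infty$ with $m'$ of compact support.

\subsection{Total variation and the inflation factor}

Let $d$ denote arc length distance on the circle. The total variation of $m$ is
\[
V(m)=\sup\sum_{j=1}^N d\{m(x_{j-1}),m(x_j)\},
\]
where the supremum is over all $x_0<\dots<x_N$ in the domain of $m$. In a smooth model $V(m)=\int|m'|$, the total angle through which the mean direction turns. We define the \emph{inflation factor} of the measurement error as
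\[
\Lambda(U)=\sup\frac{V(m^*)}{V(m)},
\]
the supremum being over smooth models with nonconstant $m$. Stretching a given model along the covariate axis makes the error negligible, so $\Lambda(U)\ge1$.

\section{Attenuation with error-in-covariate}\label{sec:main}

\subsection{Conditions and notations}

Let $\phi_U$ be the characteristic function of $U$. Two conditions are referred to below.

\medskip\noindent\textbf{Condition P}: $U$ has the distribution of
\[
b+\sigma Z+\sum_{j\ge1}a_j(\xi_j-1),
\]
where $b,a_j\in\IR$, $\sigma\ge0$ and $\sum a_j^2<\infty$. Here $Z$ is standard normal, the $\xi_j$ are standard exponential, and all are independent.

\medskip\noindent\textbf{Condition O}: $|\phi_U(t)|\ge c(1+|t|)^{-\beta}$ for all $t$, with some $c,\beta>0$.

\medskip
The nondegenerate distributions satisfying Condition P are those with P\'olya frequency densities \cite{S51}. They include the normal, Laplace, logistic and Gumbel distributions, and gamma distributions of integer shape. Condition O is the usual lower bound for ordinary smooth errors.

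\subsection{The dichotomy}

The following is our main statistical result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $U$ have any distribution on $\IR$.
\begin{enumerate}[(i)]
\item Under Condition P, $V(m^*)\le V(m)$ for every joint distribution of $(X,\Theta)$.
\item If Condition P fails, then for every $K<\infty$ there exist
\begin{enumerate}[(a)]
\item a smooth model with $m'\ge0$ in which $V(m^*)>K\{V(m)+1\}$;
\item a smooth model in which $m^*$ is defined and smooth on all of $\IR$, and in which the net rotation $\int_{w_1}^{w_2}(m^*)'(w)\,dw$ exceeds $K\{V(m)+1\}$ for some $w_1<w_2$.
\end{enumerate}
\end{enumerate}
In particular, $\Lambda(U)=1$ under Condition P, and $\Lambda(U)=\infty$ otherwise.
\end{theorem}

By (a), assuming a monotone regression function does not restore attenuation. By (b), the excess variation can consist of complete spurious turns around the circle.

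Each nonzero $a_j$ produces a pole of the moment generating function. Hence, among nondegenerate errors whose moment generating function is finite everywhere, \emph{only the normal has a finite inflation factor}. This excludes all bounded errors and all non-normal finite mixtures of normals. Student errors and gamma errors of non-integer shape are excluded as well.

Conditions P and O hold together only when $\sigma=0$ and finitely many $a_j$ are nonzero, as for Laplace errors. For all other errors satisfying Condition O, there is no bound on $V(m^*)$ in terms of $V(m)$, linear or not.

\begin{theorem}\label{thm:os}
Suppose that Condition O holds and Condition P fails. Then there is $L<\infty$ such that, among smooth models with $V(m)\le L$ and with $m^*$ smooth on $\IR$, the net rotation of $m^*$ over a bounded interval can be arbitrarily large.
\end{theorem}

The proof is in Appendix~\ref{app:os}.

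\subsection{Comparisons with a linear response}

Let $Y$ be a real response. If $f_U$ is log-concave, then the distribution of $X$ given $W=w$ is stochastically increasing in $w$. A bounded monotone mean function then yields a monotone naive mean function with no larger range. By the Jordan decomposition, log-concave errors never increase the total variation of a mean regression function.

Quantiles behave like the circular mean instead. Fix $\tau\in(0,1)$ and suppose that $Y$ given $X=x$ has a unique $\tau$-quantile $q(x)$ for every $x$. Let $q^*(w)$ be the $\tau$-quantile of $Y$ given $W=w$, defined where $f_W(w)>0$ and the quantile is unique. Conditional distributions are computed as in \eqref{eq:gstar}, and $V$ now denotes ordinary total variation.

\begin{theorem}\label{thm:quant}
Under Condition P, $V(q^*)\le V(q)$ for every such distribution of $(X,Y)$. If Condition P fails, then for every $K<\infty$ there is such a distribution with $V(q^*)>K\{V(q)+1\}$.
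\end{theorem}

A uniform error thus flattens every mean regression, yet can inflate a median regression by any factor. The proof is also in Appendix~\ref{app:main}.

\section{Sign changes under convolution}\label{sec:sign}

For a real function or finite sequence $h$, let $S(h)$ be its number of strict sign changes. This is the supremum of those $N\ge0$ for which there are $x_0<\dots<x_N$ with $h(x_{j-1})h(x_j)<0$ for $1\le j\le N$.

\begin{theorem}\label{thm:sign}
Let $\mu$ be a probability measure on $\IR$. Suppose that there is a constant $C\ge1$ such that
\begin{equation}\label{eq:B}
S(h*\mu)\le C\{S(h)+1\}
\end{equation}
for all real $h\in C_c^\infty(\IR)$. Then $\mu$ satisfies Condition P. Consequently $S(h*\mu)\le S(h)$ for all such $h$.
\end{theorem}

The last sentence is Schoenberg's theorem. To prove the rest, put
\[
\Psi(z)=1/\IE(e^{-zU}).
\]
Condition P says that, near zero,
\begin{equation}\label{eq:LP}
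\Psi(z)=e^{bz-\sigma^2z^2/2}\prod_j(1+a_jz)e^{-a_jz}.
\end{equation}
We arrive at \eqref{eq:LP} through four lemmas, proved in Appendices~\ref{app:entire}--\ref{app:LP}.

\begin{lemma}\label{lem:entire}
Under \eqref{eq:B}, $\IE e^{c|U|}<\infty$ for some $c>0$, and $\Psi$ extends to an entire function.
\end{lemma}

The idea is as follows. If $\Psi$ were not entire, the polynomial whose convolution with $\mu$ is $w^N$ would be exponentially larger than $w^N$ on most of an interval of length proportional to $N$. A rapid oscillation of intermediate size could then be added to it. The oscillation would create few sign changes before convolution and many afterwards.

\begin{lemma}\label{lem:real}
Suppose that the conclusions of Lemma~\ref{lem:entire} hold, and that $S(h*\mu)<\infty$ for every continuous piecewise polynomial $h$ of compact support. Then all zeros of $\Psi$ are real.
\end{lemma}

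The proof of Lemma~\ref{lem:real} also allows us to test \eqref{eq:B} on $e^{ax}$ times a periodic function for every real $a$, even where $\IE e^{-aU}$ is infinite. Two such tests give the next result.

\begin{lemma}\label{lem:ineq}
Under \eqref{eq:B}, for all $x\in\IR$, $y>0$ and $T\ge Cy$,
\begin{align}
|\Psi(x+iy)|&\ge|\Psi(x)|,\label{eq:a}\\
|\Psi(x+iT)|&\ge\frac{y}{2T}\,|\Psi(x+iy)|.\label{eq:b}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:LP}
Let $\Psi$ be entire and real on $\IR$, with $\Psi(0)=1$ and only real zeros. If \eqref{eq:a} and \eqref{eq:b} hold, then $\Psi$ has the form \eqref{eq:LP}, with real parameters and $\sum a_j^2<\infty$.
\end{lemma}

In the proof of Lemma~\ref{lem:LP}, inequality \eqref{eq:b} is used only to show that $\Psi$ has finite order. The form \eqref{eq:LP} then follows from \eqref{eq:a}, which does not involve $C$. This explains why the size of $C$ is immaterial. Since a moment generating function near zero determines the distribution, the four lemmas prove Theorem~\ref{thm:sign}.

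\section{Inference without the error distribution}\label{sec:inf}

Theorem~\ref{thm:main} permits one-sided inference, in the sense of Donoho \cite{Do}, without deconvolution. Let $(W_l,\Theta_l)$, $l=1,\dots,n$, be independent copies of $(W,\Theta)$, and let $\alpha\in(0,1)$. For an interval $A$ put
\[
G_n(A)=\frac1n\sum_{l=1}^ne^{i\Theta_l}\mathbf 1(W_l\in A),\qquad
\delta_n=\frac{8+\sqrt{2\log(1/\alpha)}}{\sqrt n}.
\]
Call $A$ admissible if $|G_n(A)|>\delta_n$, and then set $e(A)=\arcsin\{\delta_n/|G_n(A)|\}$. Define
\[
L_n=\sup\sum_{j=1}^N\Big[d\{\arg G_n(A_{j-1}),\arg G_n(A_j)\}-e(A_{j-1})-e(A_j)\Big]_+ ,
\]
where $A_0,\dots,A_N$ range over disjoint admissible intervals listed from left to right. If there are none, $L_n=0$.

\begin{theorem}\label{thm:inf}
Under Condition P, $\IP\{L_n\le V(m)\}\ge1-\alpha$ for every $n$ and every distribution of $(X,\Theta)$. For any error distribution, $\liminf_n L_n\ge V(m^*)$ almost surely whenever $g^*$ is continuous.
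\end{theorem}

The proof is in Appendix~\ref{app:inf}. The target $V(m^*)$ cannot be improved. Indeed, the data are also explained by the model with covariate $W$ and $U=0$, so any bound with the stated coverage is at most $V(m^*)$ with probability at least $1-\alpha$.

Condition P cannot be weakened either. If it fails, then by Theorem~\ref{thm:main}(ii) no fixed positive multiple of $L_n$ is a valid bound, because its coverage tends to zero in some smooth model.

\section{Discussion}\label{sec:disc}

We have classified the additive errors under which a naive circular regression is always conservative in total variation, and shown that all other errors have an infinite inflation factor. Theorem~\ref{thm:main}(i) may also be applied to $(W,\Theta)$ with further normal error added. It then shows that under normal errors $V(m^*)$ is a nonincreasing function of the error variance.

Attenuation of total variation does not protect the sense of rotation. Take standard normal $X$ and $U$, and $m(x)=2\arctan(bx)$ in \eqref{eq:model}. For large $b$, $g^*(0)$ is negative, while $(g^*)'(0)$ is a positive multiple of $i$. Hence $m^*(0)=m(0)+\pi$, and $m^*$ is decreasing at zero although $m$ is increasing.

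The negative results concern worst cases. They use covariate distributions adapted to the error, and they give no lower bound on the naive mean resultant length. The spurious turns may therefore be visible only in very large samples. We have also treated only one linear covariate. Whether an analogue of Theorem~\ref{thm:sign} holds for convolution on the circle, which would cover circular covariates, is left open.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\app{Notations and important results}\label{app:tools}

Besides Harnack's inequality, Hadamard's factorization theorem and Sard's theorem, we use the following results. A matrix is totally nonnegative if all its minors are nonnegative.
\begin{enumerate}[(R1)]
\item A nondegenerate distribution satisfying Condition P has a bounded density $f_U$ such that $\{f_U(w_j-x_l)\}_{j,l}$ is totally nonnegative for all increasing sequences $(w_j)$ and $(x_l)$ \cite{S51}. We always use this version of $f_U$.
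\item If $A$ is totally nonnegative, then $S(Av)\le S(v)$ for every real vector $v$ \cite{S30}; see also \cite[Chapter 5]{Ka}.
\item (Remez) If $P$ is a real polynomial of degree at most $N$ and $B$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|B|)^N\sup_B|P|$ \cite[Section 5.1]{BE}.
\item (Landau) If $J$ has constant weak sign for large $x$ and $\int_0^\infty J(x)e^{-zx}dx$ has a finite abscissa of convergence, then that real point is a singularity of the transform \cite[Chapter II]{Wi}.
\end{enumerate}

Let $\mathcal H$ be the class of real $C^\infty$ functions that have finitely many zeros, all simple, and that equal a nonzero multiple of $e^{-|x|}$ near each of $\pm\infty$.

\begin{lemma}\label{lem:approx}
Let $h$ be a real Borel function with $|h|*\mu$ finite everywhere. Suppose that $S(h)\le s$ and $S(h*\mu)\ge N$ for integers $s$ and $N\ge1$. Then the same two inequalities hold for some function in $C_c^\infty$. They also hold for some $h_1\in\mathcal H$ such that $h_1*\mu$ has only simple zeros.
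\end{lemma}

\begin{proof}
Choose $w_0<\dots<w_N$ at which $h*\mu$ alternates strictly in sign. Let $\nu$ be the sum of the distributions of the variables $w_j-U$. Any function close enough to $h$ in $L^1(\nu)$ retains this alternation.

Take compact sets $K_+\subset\{h>0\}$ and $K_-\subset\{h<0\}$ carrying almost all of the measure $|h|\,d\nu$. They are disjoint and alternate at most $s$ times. So there is $h_0\in\mathcal H$ with at most $s$ zeros that is positive on $K_+$ and negative on $K_-$. Approximate the nonnegative function $h\mathbf 1_{K_+\cup K_-}/h_0$ in $L^1(\nu)$ by a nonnegative $v\in C_c^\infty$. Then $vh_0$ proves the first assertion. For small $\eta>0$, $h_2=(v+\eta)h_0\in\mathcal H$ satisfies both inequalities as well.

Fix a positive $\omega\in\mathcal H$. For small $|c|$, the function $h_1=h_2+c\omega$ lies in $\mathcal H$, has as many zeros as $h_2$, and retains the alternation. By Sard's theorem we may take $-c$ to be a regular value of $(h_2*\mu)/(\omega*\mu)$. Then all zeros of $h_1*\mu$ are simple.
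\end{proof}

Consequently, if \eqref{eq:B} holds on $C_c^\infty$, it holds for every real Borel $h$ with $|h|*\mu$ finite everywhere. We use this without further comment.

\app{Proof of Lemma~\ref{lem:entire}}\label{app:entire}

\subsection{Exponential tails}

Let $t(w)=\IP(U>w)=(\mathbf 1_{(-\infty,0)}*\mu)(w)$. We show that $t$ decays exponentially, and may assume that $t>0$ everywhere. For each $c$, the function $t(w+1)-ct(w)$ is the convolution of $\mu$ with a function having at most one sign change. It therefore has finitely many sign changes. It follows that $t(w+1)/t(w)$ has a limit in $[0,1]$ as $w\to\infty$.

Suppose that this limit is one. Then $t(w+D)/t(D)\to1$ as $D\to\infty$, for every $w$. Put $k=\mathbf 1_{[0,1]}*\mu$, which tends to zero at $\pm\infty$, and choose $w_0$ with $k(w_0)=2c>0$. Given $N$, the sum $\sum_{l=1}^Nk(w-lL)$ is at least $2c$ at the points $w_0+jL$, $1\le j\le N$. For large $L$ it is less than $c$ at the points $w_0+(j+\frac12)L$. The function
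\[
h=\sum_{l=1}^N\mathbf 1_{[lL,\,lL+1]}-\frac{c}{t(D)}\mathbf 1_{(-\infty,-D)}
\]
has one sign change, whereas $S(h*\mu)\ge2N-1$ for large $D$. This contradicts \eqref{eq:B} when $N$ is large.

So the limit is less than one, and $t$ decays exponentially. The left tail is handled by reflection. Hence $\Psi(z)=\sum_j\psi_jz^j$ is analytic near zero.

\subsection{The radius of convergence}

Suppose that the radius of convergence is finite. Then there is $\rho>0$ such that $|\psi_N|\ge\rho^{-N}$ for infinitely many $N$, and we consider only such $N$.

On polynomials, convolution with $\mu$ is the inverse of $\Psi(d/dx)$. As in \cite{S50}, consider $A_N=\Psi(d/dx)x^N$, a polynomial of degree $N$. It satisfies
\[
(A_N*\mu)(w)=w^N,\qquad |A_N(0)|=N!\,|\psi_N|\ge\{N/(e\rho)\}^N.
\]
Fix $\delta=1/(64e\rho C)$. Then fix $\ell\in(0,\delta/(10C))$ with $\phi_U(\pi/\ell)\ne0$, which is possible because $\phi_U$ is real analytic. Let $s(x)=(-1)^{\lfloor x/\ell\rfloor}$. The first Fourier coefficient of $s*\mu$ is nonzero, and $(s*\mu)(w+\ell)=-(s*\mu)(w)$. So $s*\mu$ takes alternating values $\pm c_0\ne0$ on some progression $w_0+\ell\mathbb Z$. Define
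\[
\eta=(2\delta N)^N,\qquad I=[-2\delta N,2\delta N],\qquad h=A_N+\eta s\mathbf 1_I .
\]

For $|w|\le\delta N$,
\[
|(h*\mu)(w)-\eta(s*\mu)(w)|\le(\delta N)^N+\eta\,\IP(|U|>\delta N)=o(\eta).
\]
Hence, for large $N$,
\begin{equation}\label{eq:many}
S(h*\mu)\ge2\delta N/\ell-2 .
\end{equation}

To bound $S(h)$, let $B=\{x\in I:|A_N(x)|\le\eta\}$. This is a union of at most $2N$ closed intervals. By (R3),
\[
|B|\le4|I|\{\eta/|A_N(0)|\}^{1/N}\le32e\rho\delta^2N .
\]
Mark the real zeros of $A_N$ and of $A_N\pm\eta$, the two endpoints of $I$, and the points of $B\cap\ell\mathbb Z$. There are at most $5N+2+|B|/\ell$ marked points. Between them $h$ has a constant nonzero sign, since a jump of $s$ outside $B$ does not change the sign of $h$. Therefore
\begin{equation}\label{eq:few}
S(h)\le10N+4+64e\rho\delta^2N/\ell=10N+4+\delta N/(C\ell).
\end{equation}

Insert \eqref{eq:many} and \eqref{eq:few} in \eqref{eq:B}, divide by $N$, and let $N\to\infty$. This gives $2\delta/\ell\le10C+\delta/\ell$, contrary to the choice of $\ell$. \qed

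\app{Proofs of Lemmas~\ref{lem:real} and~\ref{lem:ineq}}\label{app:real}

In this appendix $\hat v(z)=\int v(x)e^{-zx}dx$.

\subsection{The zeros are real}\label{sec:C1}

Fix $A>0$. Let $P$ be the monic polynomial whose zeros are those of $\Psi$ in $[-A,A]$, with multiplicities. Let $\zeta$ be a piecewise polynomial probability density of class $C^{\deg P}$ supported in $[-1,1]$. By concentrating $\zeta$ near zero we can make $\hat\zeta$ nonzero on any prescribed finite subset of $\mathbb C$. Put
\[
\chi=P(d/dx)\zeta,\qquad J=\chi*\mu .
\]
Then $\hat\chi=P\hat\zeta$, and $\hat J=P\hat\zeta/\Psi$ in a strip around the imaginary axis. By assumption $S(J)<\infty$, so $J$ has constant weak sign near each of $\pm\infty$.

Write $\hat J=\hat J_++\hat J_-$ for the integrals over $x>0$ and $x<0$. For some $c>0$, $\hat J_-$ is analytic on $\operatorname{Re}z<c$. Also $P/\Psi$ has no pole on $[-A,A]$. Thus $\hat J_+=P\hat\zeta/\Psi-\hat J_-$ continues analytically along $[-A,0]$. By (R4) its abscissa of convergence is less than $-A$. Arguing in the same way for $\hat J_-$, we obtain
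\begin{equation}\label{eq:J}
\int|J(x)|e^{-ax}dx<\infty\quad(|a|\le A),\qquad \hat J\Psi=P\hat\zeta\quad(|\operatorname{Re}z|<A).
\end{equation}

If $\Psi(z_0)=0$ with $z_0\notin\IR$, take $A>|\operatorname{Re}z_0|$ and $\hat\zeta(z_0)\ne0$. Since $P(z_0)\ne0$, this contradicts \eqref{eq:J}. Lemma~\ref{lem:real} follows. \qed

\subsection{Periodic test functions}

Assume \eqref{eq:B}, so that Lemmas~\ref{lem:entire} and~\ref{lem:real} apply. For a real periodic trigonometric polynomial $r(x)=\sum_\omega c_\omega e^{i\omega x}$, let $s(r)$ be its number of sign changes per unit length. Let $a\in\IR$ be such that $\Psi(a+i\omega)\ne0$ for each frequency $\omega$ of $r$, and put
\[
r^*(x)=\sum_\omega\frac{c_\omega e^{i\omega x}}{\Psi(a+i\omega)} .
\]
We claim that
\begin{equation}\label{eq:per}
s(r^*)\le Cs(r).
\end{equation}

Take $A>|a|$, and take $\chi$ and $J$ as in Section~\ref{sec:C1}, with $\hat\zeta(a+i\omega)\ne0$ for each frequency. Then $\hat\chi(a+i\omega)\ne0$. Let $L$ be a period of $r$, and define the real functions
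\[
r_0(x)=\sum_\omega\frac{c_\omega e^{i\omega x}}{\hat\chi(a+i\omega)},\qquad
v_n(x)=e^{ax}r_0(x)\mathbf 1_{[0,nL]}(x),\qquad h_n=\chi*v_n .
\]
The function $h_n$ equals $e^{ax}r(x)$ on $[1,nL-1]$ and vanishes outside $[-1,nL+1]$. On each of the two remaining intervals it is, up to translation and a positive factor, a piecewise exponential polynomial that does not depend on $n$. Hence $S(h_n)\le nLs(r)+O(1)$.

On the other hand $h_n*\mu=J*v_n$. By \eqref{eq:J}, for $0<w<nL$,
\[
\big|e^{-aw}(h_n*\mu)(w)-r^*(w)\big|\le\|r_0\|_\infty\int_{|x|\ge\min(w,\,nL-w)}|J(x)|e^{-ax}dx .
\]
The right side is as small as we wish when $w$ is a fixed large distance from both ends. The sign changes of $r^*$ are realized on a periodic set of points where $|r^*|$ is bounded away from zero. So $S(h_n*\mu)\ge nLs(r^*)-O(1)$. Letting $n\to\infty$ in \eqref{eq:B} proves \eqref{eq:per}.

To prove \eqref{eq:a} at $x=a$, we may assume $\Psi(a)\ne0$. Take $r(x)=1+\cos yx$. Then $s(r)=0$, so
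\[
r^*(x)=\frac1{\Psi(a)}+\operatorname{Re}\frac{e^{iyx}}{\Psi(a+iy)}
\]
does not change sign. This is \eqref{eq:a}.

For \eqref{eq:b}, let $T/y$ be rational and greater than $C$, and take
\[
r(x)=\sin yx+\frac y{2T}\sin Tx .
\]
The zeros of $r$ lie in the intervals where $|\sin yx|\le1/2$. On each of these $r$ is strictly monotone, because $y\sqrt3/2>y/2$. So $s(r)\le y/\pi$. If \eqref{eq:b} failed at $x=a$, the term of frequency $T$ in $r^*$ would have the larger amplitude. Then $s(r^*)\ge T/\pi>Cs(r)$, contradicting \eqref{eq:per}. Continuity extends \eqref{eq:b} to all $T\ge Cy$. \qed

\app{Proof of Lemma~\ref{lem:LP}}\label{app:LP}

Let $u=\log|\Psi|$. This function is subharmonic in $\mathbb C$, harmonic off $\IR$, and invariant under conjugation. By \eqref{eq:a}, $u(iy)\ge0$.

\subsection{Finite order}

Put $\kappa=4C+3$. For $R>0$ and $4CR\le H\le(4C+2)R$, inequality \eqref{eq:b} shows that the harmonic function
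\[
v(z)=u(z+iH)-u(z)+\log(2\kappa)
\]
is nonnegative on the strip $R<\operatorname{Im}z<4R$. By Harnack's inequality there is an absolute constant $c_1$ such that
\begin{equation}\label{eq:har}
0\le v(x+iy)\le c_1v(2iR)\le c_1\{u(iH+2iR)+\log(2\kappa)\}
\end{equation}
for $|x|\le2R$ and $2R\le y\le3R$.

Let $M(y)=1+\max_{0\le t\le y}u(it)$. Take $H=4CR$ and $x+iy=3iR$ in \eqref{eq:har}. This gives $u(i\kappa R)\le c_2M((\kappa-1)R)$ for all $R>0$, with $c_2$ depending only on $C$. Hence $M(\kappa R)\le(c_2+1)M((\kappa-1)R)$. It follows that $M(y)=O(y^N)$ as $y\to\infty$, for some $N\ge2$.

Now take $y=2R$ in \eqref{eq:har} and let $H$ vary. For $R\ge1$ we obtain
\[
u(x+iy)=u(x+2iR)+O(R^N)\qquad(|x|\le2R,\ |y-\kappa R|\le R).
\]
Convolution with a smooth radial probability density supported in the disc of radius $R$ leaves $u$ unchanged on $\operatorname{Im}z>R$. Any derivative of that density involving $\partial/\partial y$ annihilates functions of $x$ alone. Using a fixed density rescaled by $R$, we conclude that $u_{xy}$ and $u_{yy}$ are $O(R^{N-2})$ at the points $x+i\kappa R$ with $|x|\le R$.

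Since $(\log\Psi)''=-u_{yy}-iu_{xy}$, two integrations give $u(z)=O(|z|^N)$ in the region $\{y\ge\kappa\max(1,|x|)\}$. For arbitrary $z=x+iy$ with $y\ne0$, apply \eqref{eq:b} with $T=\kappa(|z|+1)$. This yields
\[
u(z)\le c_3(1+|z|)^N+\log(1/|y|).
\]
Averaging over discs of radius one, and using subharmonicity, shows that $\Psi$ has finite order.

\subsection{The polynomial in the exponent}\label{sec:D2}

Let $E_q(z)=(1-z)\exp(z+\dots+z^q/q)$. We record a variant of Marcinkiewicz's argument \cite{Ma}.

\medskip\noindent\emph{Claim.} Let $\Phi(z)=e^{Q(z)}\prod_jE_q(z/\lambda_j)$, where $q\ge1$, $\sum|\lambda_j|^{-q-1}<\infty$, and $Q$ is a real polynomial. If $\Phi$ satisfies \eqref{eq:a}, then $\deg Q\le\max(q,2)$.

\medskip
For all complex $z$,
\[
\int_1^2\big|\log|E_q(rz)|\big|\,dr\le c_q\min(|z|^q,|z|^{q+1}).
\]
By dominated convergence, the product $\Pi$ in $\Phi$ satisfies $\int_1^2|\log|\Pi(rRz)||\,dr=o(R^{q+1})$ for each fixed $z$.

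Suppose that $Q$ has degree $k>\max(q,2)$ and leading coefficient $c$. Since $k\ge3$, there is $\theta\in(0,\pi)$ with $c\cos k\theta=-|c|$. Then
\[
\int_1^2\log\frac{|\Phi(rRe^{i\theta})|}{|\Phi(rR\cos\theta)|}\,dr\le-|c|(1-|\cos\theta|^k)R^k+o(R^k).
\]
This is negative for large $R$, contrary to \eqref{eq:a}. The claim follows.

\subsection{The density of the zeros}

Let $\lambda_j$ be the zeros of $\Psi$. Suppose that $\sum\lambda_j^{-2}=\infty$. Since $\Psi$ has finite order, there is an integer $p\ge1$ with
\[
\sum\lambda_j^{-2p}=\infty,\qquad\sum\lambda_j^{-2p-2}<\infty .
\]
The function $\Phi(z)=\Psi(z)\Psi(-z)$ also satisfies \eqref{eq:a}. By Hadamard's theorem,
\[
\Phi(z)=e^{Q(z)}\Pi(z),\qquad\Pi(z)=\prod_jE_p(z^2/\lambda_j^2),
\]
with $Q$ an even real polynomial. Because $E_p(z^2)=E_{2p+1}(z)E_{2p+1}(-z)$, the claim gives $\deg Q\le2p$.

We contradict \eqref{eq:a} along a ray on which every factor of $\Pi$ is small. The use of such rays is classical \cite{EFH}. Put $\varphi=0$ if $p$ is odd and $\varphi=\pi/(2p+1)$ if $p$ is even. Let
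\[
z_\tau=\sqrt\tau\,(\sin\varphi+i\cos\varphi),\qquad x_\tau=\operatorname{Re}z_\tau\qquad(\tau>0).
\]
In both cases $\cos\varphi>0.8$ and $\sin^2\varphi<0.36$. Using $\log E_p(z)=-\int_0^zv^p(1-v)^{-1}d v$ and $z_\tau^2=-\tau e^{-2i\varphi}$, we find
\begin{align}
\log|E_p(z_\tau^2)|
&=(-1)^p\int_0^\tau t^p\,\frac{\cos\{(2p+2)\varphi\}+t\cos(2p\varphi)}{|1+te^{-2i\varphi}|^2}\,dt\nonumber\\
&=-\cos\varphi\int_0^\tau\frac{t^p(1+t)}{|1+te^{-2i\varphi}|^2}\,dt
\le-\frac{0.8\,\tau^{p+1}}{(p+1)(1+\tau)} .\label{eq:ray}
\end{align}

For odd $p$ we have $x_\tau=0$. For even $p$ we also need an estimate on the real axis. Let
\[
I(T)=-\int_0^Tt^{-p-1}\log|E_p(t)|\,dt .
\]
If $T\le1$, then $I(T)=\sum_{j\ge1}T^j/\{j(j+p)\}\le3T/4$. For $t>1$ we have $-\log|E_p(t)|\le-\log(t-1)-3/2$, and the positive part of the right side has integral $e^{-3/2}<1/4$. Hence $I(T)\le\min(T,1)$ for all $T$. Moreover $\min(0.36T,1)\le\log(1+T)$, and $(p+1)(0.36)^p<0.4$ for $p\ge2$. Therefore
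\begin{equation}\label{eq:axis}
-\int_0^T\log|E_p(x_\tau^2)|\,\frac{d\tau}{\tau^{p+1}}
=(\sin\varphi)^{2p}\,I(T\sin^2\varphi)\le\frac{0.4}{p+1}\log(1+T).
\end{equation}

Together, \eqref{eq:ray} and \eqref{eq:axis} give, for either parity of $p$,
\[
\int_0^T\log\frac{|E_p(z_\tau^2)|}{|E_p(x_\tau^2)|}\,\frac{d\tau}{\tau^{p+1}}\le-\frac{0.4}{p+1}\log(1+T).
\]
Rescale by $\lambda_j^2$ and sum over $j$. The sum and the integral may be interchanged because $\sum\lambda_j^{-2p-2}<\infty$. We get
\[
\int_0^T\log\frac{|\Pi(z_\tau)|}{|\Pi(x_\tau)|}\,\frac{d\tau}{\tau^{p+1}}
\le-\frac{0.4}{p+1}\sum_j\lambda_j^{-2p}\log(1+T/\lambda_j^2).
\]
Since $\sum\lambda_j^{-2p}=\infty$, the right side divided by $\log T$ tends to $-\infty$.

However, \eqref{eq:a} for $\Phi$ and $\deg Q\le2p$ imply that $\log\{|\Pi(z_\tau)|/|\Pi(x_\tau)|\}\ge-c_4\tau^p$ for $\tau\ge1$. The integral over $(0,1)$ is finite. So the left side is at least $-c_4\log T-O(1)$, a contradiction. We conclude that $\sum\lambda_j^{-2}<\infty$.

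\subsection{Conclusion}

Hadamard's theorem now gives $\Psi(z)=e^{Q(z)}\prod_jE_1(z/\lambda_j)$. By the claim in Section~\ref{sec:D2}, $Q(z)=bz+cz^2$ with real $b$ and $c$. As $y\to\infty$,
\[
0\le u(iy)=-cy^2+\tfrac12\sum_j\log(1+y^2/\lambda_j^2)=-cy^2+o(y^2).
\]
Thus $c\le0$. This is \eqref{eq:LP} with $\sigma^2=-2c$ and $a_j=-1/\lambda_j$. \qed

\app{Proofs of Theorems~\ref{thm:main} and~\ref{thm:quant}}\label{app:main}

\subsection{Attenuation under Condition P}

\begin{lemma}\label{lem:crofton}
Let $X$ be a real random variable and $\gamma$ a bounded complex Borel function. Let $k_0,\dots,k_N$ be bounded Borel functions such that $\{k_j(x_l)\}_{j,l}$ is totally nonnegative whenever $x_1<\dots<x_n$. If $G_j=\IE\{\gamma(X)k_j(X)\}\ne0$ for all $j$, then
\[
\sum_{j=1}^Nd(\arg G_{j-1},\arg G_j)\le V(\arg\gamma).
\]
\end{lemma}

\begin{proof}
The left side is continuous in $(G_j)$. By the law of large numbers, we may therefore assume that $X$ takes finitely many values $x_1<\dots<x_n$. Values with $\gamma(x_l)=0$ can be omitted.

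For nonzero complex numbers $z_0,\dots,z_N$, Crofton's formula reads
\[
\sum_{j=1}^Nd(\arg z_{j-1},\arg z_j)=\int_0^\pi S\big[\{\operatorname{Re}(e^{-i\theta}z_j)\}_j\big]\,d\theta .
\]
It holds because the set of $\theta\in(0,\pi)$ for which two consecutive projections have opposite signs has measure equal to the angle between the two numbers. By (R2), the integrand for $(G_j)$ is at most the integrand for $\{\gamma(x_l)\}$. Integration over $\theta$ completes the proof.
\end{proof}

For nondegenerate $U$, Theorem~\ref{thm:main}(i) follows by taking $k_j(x)=f_U(w_j-x)$ and using (R1). The degenerate case is immediate.

For the first part of Theorem~\ref{thm:quant}, again let $U$ be nondegenerate. Fix $w_0<\dots<w_N$ in the domain of $q^*$, and let $F(y|x)=\IP(Y\le y|X=x)$. For $y\ne q(x)$, $F(y|x)-\tau$ has the sign of $y-q(x)$. For $y\ne q^*(w_j)$,
\[
\IE\big[\{F(y|X)-\tau\}f_U(w_j-X)\big]
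\]
has the sign of $y-q^*(w_j)$. Replace this expectation by the average over $n$ independent copies of $X$, with order statistics $X_{(l)}$. Almost surely, for every such $y$, the sign is unchanged for all large $n$. This follows from the law of large numbers at rational $y$ and monotonicity in $y$. By (R1), (R2) and Fatou's lemma,
\[
\sum_{j=1}^N|q^*(w_j)-q^*(w_{j-1})|=\int S\big[\{y-q^*(w_j)\}_j\big]dy
\le\liminf_n\int S\big[\{y-q(X_{(l)})\}_l\big]dy\le V(q).
\]

\subsection{From sign changes to regression models}\label{sec:E2}

Suppose that $h\in\mathcal H$ has $s$ zeros. Suppose also that $F=h*\mu$ has only simple zeros and alternates strictly in sign at $w_0<\dots<w_N$. We may take $h>0$ near $-\infty$. We construct three models from $h$.

\medskip\noindent\emph{A monotone model.} Fix a positive $\omega\in\mathcal H$ and a small $\eta>0$. Let $m$ be smooth and nondecreasing, starting at zero, rising by $\pi$ within distance $\eta$ of each zero of $h$, and constant elsewhere. Let $f_X$ be proportional to $(h^2+\eta^2\omega^2)^{1/2}$. This is a smooth model. As $\eta\to0$, $(h^2+\eta^2\omega^2)^{1/2}e^{im}$ converges boundedly to $h$. So the values $m^*(w_j)$ tend alternately to $0$ and $\pi$. For small $\eta$,
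\begin{equation}\label{eq:m1}
V(m)=\pi s,\qquad V(m^*)\ge\pi N-1 .
\end{equation}

\noindent\emph{A model with spurious turns.} Let $g=h-i\eta h'$, which has no zeros. Take $f_X$ proportional to $|g|$, and $m=\arg g$. Then
\[
m'=\frac{\eta(h'^2-hh'')}{h^2+\eta^2h'^2}.
\]
This vanishes near $\pm\infty$, so the model is smooth. Each zero of $h$ has a neighborhood, independent of $\eta$, on which $m'>0$ and $h'\ne0$. There $g$ stays in a half-plane, so $m$ varies by at most $\pi$. Elsewhere $m'=O(\eta)$ uniformly.

Next, $g^*$ is a positive multiple of $F-i\eta F'$, which has no zeros. Hence $m^*$ has a smooth real-valued lift. The lift lies in $\pi/2+\pi\mathbb Z$ exactly at the zeros of $F$, and its derivative there is $1/\eta>0$. It therefore increases by exactly $\pi$ from each zero of $F$ to the next. Since $F$ has at least $N$ zeros in $[w_0,w_N]$, for small $\eta$ we have
\begin{equation}\label{eq:m2}
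V(m)\le\pi s+1,\qquad\int_{w'}^{w''}(m^*)'(w)\,dw\ge\pi(N-1)\quad\text{for some }w'\le w''.
\end{equation}

\noindent\emph{A quantile model.} Let $q=\mathbf 1(h<0)$ and $Y=q(X)$. Take $f_X$ proportional to $h_+/(1-\tau)+h_-/\tau$, where $h_\pm$ are the positive and negative parts of $h$. Then $f_X\{\mathbf 1(q=0)-\tau\}$ is a positive multiple of $h$. So $\IP(Y=0|W=w_j)-\tau$ has the sign of $F(w_j)$, and $q^*(w_j)$ alternates between $0$ and $1$. Thus
\begin{equation}\label{eq:m3}
V(q)=s,\qquad V(q^*)\ge N .
\end{equation}

If Condition P fails, Theorem~\ref{thm:sign} and Lemma~\ref{lem:approx} provide functions $h$ as above with $N/(s+1)$ arbitrarily large. Theorem~\ref{thm:main}(ii) now follows from \eqref{eq:m1} and \eqref{eq:m2}. The second part of Theorem~\ref{thm:quant} follows from \eqref{eq:m3}. \qed

\app{Proof of Theorem~\ref{thm:os}}\label{app:os}

By Lemma~\ref{lem:approx} and \eqref{eq:m2}, it suffices to find $s$ such that $S(h*\mu)$ is unbounded over bounded Borel functions $h$ with $S(h)\le s$.

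We use the deconvoluting operator of \cite{WH},
\[
\mathcal T_U(B)(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_B(t)}{\phi_U(t)}\,dt,\qquad\phi_B(t)=\int e^{itx}B(x)\,dx,
\]
for real $B\in C_c^\infty$. Under Condition O, $\mathcal T_U(B)$ is real and smooth, it tends to zero at $\pm\infty$ together with its derivatives, and $\mathcal T_U(B)*\mu=B$. Moreover $\mathcal T_U$ is convolution with a nonzero tempered distribution whose Fourier transform is $1/\phi_U$. Let $\Sigma$ be the support of that distribution.

Suppose first that $\Sigma$ is a single point. Then $1/\phi_U$ is an exponential times a polynomial. So $\phi_U$ is analytic near zero, $U$ has an exponential moment, and $\Psi$ is $e^{bz}$ times a real polynomial. Since Condition P fails, $\Psi$ has a non-real zero. By Lemma~\ref{lem:real}, some continuous piecewise polynomial $h$ of compact support has $S(h*\mu)=\infty$, as required.

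Otherwise, choose a closed interval $\Delta$ whose length is positive and less than the diameter of $\Sigma$. Let $B_0\in C_c^\infty$ equal one on $\Delta$, and put $h_0=1-\mathcal T_U(B_0)$. Then $h_0*\mu$ vanishes on $\Delta$, and the set $\{h_0\le1/2\}$ is compact.

For each $x$, the set $x-\Sigma$ is not contained in $\Delta$. So there is $B\in C_c^\infty(\IR\setminus\Delta)$ with $\mathcal T_U(B)(x)\ne0$. By compactness, there are $B_1,\dots,B_r\in C_c^\infty(\IR\setminus\Delta)$ whose transforms have no common zero on an open set $\Omega\supset\{h_0\le1/2\}$. Consider
\[
h_c=h_0+\sum_{j=1}^rc_j\mathcal T_U(B_j),\qquad c\in\IR^r .
\]
The map $(x,c)\mapsto h_c(x)$ is a submersion on $\Omega\times\IR^r$. Apply Sard's theorem to the projection of its zero set onto $c$. It shows that for almost every $c$ all zeros of $h_c$ in $\Omega$ are simple.

Fix such a $c$ with $\|h_c-h_0\|_\infty<1/4$. Then $h_c$ has a finite number $s$ of zeros, all simple, and it tends to one at $\pm\infty$. Also $h_c*\mu=0$ on $\Delta$.

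Given $N$, take $B\in C_c^\infty$ supported in $\Delta$ with $N$ sign changes. For small $\eta>0$, the function $h=h_c+\eta\mathcal T_U(B)$ still has exactly $s$ zeros. But $h*\mu=\eta B$ on $\Delta$, so $S(h*\mu)\ge N$. \qed

\app{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Let $G(A)=\IE G_n(A)$ and $D_n=\sup_A|G_n(A)-G(A)|$, the supremum being over intervals. Symmetrize with independent random signs and order the observations by $W_l$. A sum over an interval is a difference of two partial sums. By Doob's inequality, the largest partial sum has expected modulus at most $2\sqrt n$. Hence $\IE D_n\le8/\sqrt n$. Changing one observation changes $D_n$ by at most $2/n$. The bounded differences inequality therefore gives $\IP(D_n\le\delta_n)\ge1-\alpha$.

On this event, every admissible $A$ has $G(A)\ne0$ and $d\{\arg G_n(A),\arg G(A)\}\le e(A)$. Each sum in the definition of $L_n$ is then at most
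\[
\sum_{j=1}^Nd\{\arg G(A_{j-1}),\arg G(A_j)\}.
\]
Indicators of ordered disjoint intervals generate totally nonnegative matrices. Lemma~\ref{lem:crofton}, applied with $W$ in place of $X$, bounds the last sum by $V(m^*)$. Under Condition P this is at most $V(m)$, which proves the first assertion.

For the second, fix $w_0<\dots<w_N$ in the domain of $m^*$, and let $A_j$ be a short interval around $w_j$. Since $G(A_j)=\int_{A_j}g^*$ and $g^*$ is continuous, $G(A_j)$ is nonzero and $\arg G(A_j)\to m^*(w_j)$ as the interval shrinks. For fixed intervals, $G_n(A_j)\to G(A_j)$ and $e(A_j)\to0$ almost surely. It follows that
\[
\liminf_nL_n\ge\sum_{j=1}^Nd\{m^*(w_{j-1}),m^*(w_j)\}\quad\text{almost surely.}
\]
Taking a sequence of partitions whose sums tend to $V(m^*)$ completes the proof. \qed

\end{document}
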